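# Sharp Limits on Improving the Chia–El Gamal Bounds for the Wiretap Channel with State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp limits are established on how far the Chia–El Gamal bounds can be improved for the discrete memoryless wiretap channel whose state is known to the encoder and the legitimate decoder. Their lower bound is the larger of two rates. Once time sharing is allowed in the first rate, the secrecy capacity with causal state information is at most the sum of the two, and the resulting factor of 2 is sharp. Their upper bound never exceeds $(3+\sqrt5)/2$ times their lower bound. This constant is the supremum both of the noncausal capacity divided by the lower bound and of the upper bound divided by the causal capacity. Finally, the secrecy capacity of an explicit family of channels is found. Along this family, the ratio of the causal capacity to the Han–Sasaki lower bound tends to 2, the largest value possible. The family disproves one capacity claim of Chia and El Gamal and the secret key capacity formula of Khisti, Diggavi, and Wornell, and it proves a conjecture of Han and Sasaki.

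## I. Introduction

Suppose that a sender and a legitimate receiver both observe the state of a wiretap channel, while the eavesdropper does not. They then have two sources of secrecy. One is the channel advantage exploited by the codes of Wyner [1] and Csiszár and Körner [2]. The other is the eavesdropper's uncertainty about the state, from which a key can be extracted. The channel input affects both sources, and it must also carry the message.

Khisti, Diggavi, and Wornell [3] combined the two sources for key agreement and stated that their rate is the secret key capacity. For message transmission, Chia and El Gamal [4] gave two causal coding schemes, an upper bound, and several conditions under which their bounds are stated to meet. Superposition codes for noncausal state information were developed by Prabhakaran, Eswaran, and Ramchandran [5], Goldfeld, Cuff, and Permuter [6], and Bunin et al. [7]. Building on [7], Han and Sasaki [8] found the noncausal capacity and obtained what is, to our knowledge, the best causal lower bound. They also pointed out a flaw in the converse of [3] and conjectured that the formula given there is not tight [8, Remark 4].

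In this paper, we ask how much room the bounds of [4] leave for improvement. The table gives the supremum of each ratio over all channels, where $\varphi=(1+\sqrt5)/2$ and $\varphi^2\approx2.618$.

| | causal | noncausal |
|---|---|---|
| capacity / lower bound with time sharing | $2$ | $\varphi^2$ |
| upper bound / capacity | $\varphi^2$ | $2$ |

Time sharing changes the lower bound by at most one bit. The first entry requires a converse that uses causality, since the same inequality fails for the noncausal capacity.

We also give a causal scheme that comes arbitrarily close to doubling the lower bound of [8] on a family of channels, and we show that no scheme can do more on any channel. The scheme settles the conjecture in [8] in a strong form: the formula of [3] can be exceeded by a factor approaching 2, by a causal encoder that sends a message rather than a key. The same channels are counterexamples to capacity result 1(i) of [4].

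Section II recalls the model and the known bounds, and Section III states our results. Sections IV–VI contain the proofs. Three lemmas are proved in the Appendix.

## II. Problem Definition

The channel $p(y,z|x,s)$ is memoryless and has finite alphabets. The state is i.i.d. according to $p(s)$ and independent of the message $M$, which is uniform over $[1:2^{nR}]$. A causal encoder draws $X_i$ from a pmf $p(x_i|m,s^i,x^{i-1})$, and a noncausal encoder draws $X^n$ from a pmf $p(x^n|m,s^n)$. The decoder observes $(Y^n,S^n)$. The rate $R$ is achievable if the probability of error and $I(M;Z^n)/n$ both vanish along some sequence of codes. The causal and noncausal secrecy capacities are denoted by $C_{\rm S-CSI}$ and $C_{\rm S-NCSI}$.

Logarithms are to base 2. Auxiliary random variables are finite and, jointly, conditionally independent of $(Y,Z)$ given $(X,S)$. Write
$$\kappa(U,V)=I(V;Y|U,S)-I(V;Z|U,S)+H(S|Z,U).$$
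The bounds of [4, Theorems 1 and 2] are $R_{\rm LB}\le C_{\rm S-CSI}\le C_{\rm S-NCSI}\le R_{\rm UB}$, where $R_{\rm LB}=\max\{R_1,R_2\}$ and
$$\begin{aligned}
R_1&=\sup_{p(v,x|s)}\min\{\kappa(\emptyset,V),\,I(V;Y|S)\},\\
R_2&=\sup_{p(a)p(x|a,s)}\min\{H(S|Z,A),\,I(A;Y|S)\},\\
R_{\rm UB}&=\sup_{p(u,v,x|s)}\min\{\kappa(U,V),\,I(X;Y|S)\}.
\end{aligned}$$
The upper bound in [4] has a further auxiliary variable $V_2$, for which $V_2=X$ is optimal.

Allowing a time-sharing variable in $R_1$ gives
$$\bar R_1=\sup_{p(a)p(v,x|a,s)}\min\{\kappa(A,V),\,I(V;Y|A,S)\},\qquad \bar R_{\rm LB}=\max\{\bar R_1,R_2\}.$$

We use two results of Han and Sasaki. By [8, Corollary 1],
$$C_{\rm S-NCSI}=\sup_{p(u,v,x|s)}\min\{\kappa(U,V),\,I(U,V;Y|S)\}.\tag{1}$$
By [8, Theorem 3], applied with receiver output $(Y,S)$,
$$C_{\rm S-CSI}\ge R_{\rm HS}:=\sup_{p(a)p(v,x|a,s)}\min\{\kappa(A,V),\,I(A,V;Y|S)\}.\tag{2}$$
These results are stated in [8] for a stronger secrecy criterion. Achievability carries over, and the converse of (1) for our criterion is contained in Proposition 1 below.

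Finally, let
$$C_{\rm K}=\sup_{p(u,v,x|s)}\kappa(U,V),\qquad R_{\rm KDW}=\max_{p(v,x|s)}\kappa(\emptyset,V).$$
The first is the noncausal secret key capacity [8, Corollary 2]. The second is the formula stated for that capacity in [3, Theorem 3]. When $A$ is independent of $S$, $\kappa(A,V)$ is an average of values of $\kappa(\emptyset,V)$. Hence
$$R_{\rm LB}\le\bar R_{\rm LB}\le R_{\rm HS}\le R_{\rm KDW}.\tag{3}$$
Suprema of ratios below are over all channels for which the denominator is positive.

## III. Summary of Main Results

### Lower Bound

The maximum in the Chia–El Gamal lower bound can be improved at most to a sum.

**Theorem 1.** *For every channel,*
$$\max\{\bar R_1,R_2\}\le C_{\rm S-CSI}\le\bar R_1+R_2\le R_1+R_2+1.$$
*For all integers $w,h\ge1$ and every $\delta>0$, there is a channel with $\bar R_1\le w+\delta$, $R_2=h$, and $C_{\rm S-CSI}=w+h$. In particular, $\sup C_{\rm S-CSI}/\bar R_{\rm LB}=2$.*

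The proof is in Section IV.

### Upper Bound

The next theorem supplies the other three entries of the table.

**Theorem 2.** *For every channel, $R_{\rm UB}\le2C_{\rm S-NCSI}$ and*
$$R_{\rm UB}\le\frac{R_1+2R_2+\sqrt{R_1^2+4R_2^2}}{2}\le\varphi^2R_{\rm LB}.\tag{4}$$
*Moreover,*
$$\sup\frac{C_{\rm S-NCSI}}{R_{\rm LB}}=\sup\frac{C_{\rm S-NCSI}}{\bar R_{\rm LB}}=\sup\frac{R_{\rm UB}}{C_{\rm S-CSI}}=\varphi^2,\qquad\sup\frac{R_{\rm UB}}{C_{\rm S-NCSI}}=2.$$

The proof is in Section V.

### Secrecy Capacity Results

Result 1(i) in [4, Section III] asserts the following. If some $V^*$ attains $R_{\rm KDW}$ and satisfies $R_{\rm KDW}\le I(V^*;Y|S)$, then $C_{\rm S-CSI}=C_{\rm S-NCSI}=R_{\rm KDW}$. The conjecture in [8, Remark 4] is that $C_{\rm K}>R_{\rm KDW}$ for some channel. One family of channels settles both statements.

The *$(q,m)$ slot channel* has input $(T,B)\in[1:q]\times[1:m]$. Its output is a vector in $[1:m]^q$ whose $T$-th entry is $B$ and whose other entries are independent and uniform. A receiver that knows the slot $T$ can read $B$.

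Fix $N\ge3$. Let $S$ be uniform over $\{*,0,1,\dots,N\}$. Let $X\in[1:N]^5$, and call its first two coordinates $T$ and $B$. The outputs are as follows.

| state | $Y$ | $Z$ |
|---|---|---|
| $S=0$ | output of the $(N,N)$ slot channel with input $(T,B)$ | $T$ |
| $S\in[1:N]$ | constant | $S$ |
| $S=*$ | $X$ | $(*,X)$ |

**Theorem 3.** *Let $\gamma=N\log(1+1/N)$. The channel above satisfies the hypothesis of result 1(i) of [4], but*
$$C_{\rm S-CSI}=C_{\rm S-NCSI}=C_{\rm K}=\frac{\log(N^2+N)+\gamma}{N+2}>\frac{\log(3N+1)+\gamma}{N+2}\ge R_{\rm KDW}\ge R_{\rm HS}.$$
*Over all channels,*
$$\sup\frac{C_{\rm S-CSI}}{R_{\rm HS}}=\sup\frac{C_{\rm S-CSI}}{R_{\rm KDW}}=\sup\frac{C_{\rm K}}{R_{\rm KDW}}=2.$$

The idea of the scheme is as follows. A uniformly random $T$ hides state 0 among the states $1,\dots,N$, but the decoder needs $T$ to read $B$. Publishing the list of slots would give away information about the state. The encoder instead uses the state $*$ to publish a bin index of *the sequence of labels that the eavesdropper has already seen*. This tells the eavesdropper nothing new. The decoder knows that sequence except where $S=0$, so the bin index gives it every slot. The proof is in Section VI.

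## IV. Proof of Theorem 1

The lower bound follows from (2) and (3). The upper bound rests on the following proposition. Its first two inequalities are the converse of [8], and the third is the new ingredient. As in Shannon's causal converse [9], it uses the independence of the present state from the past.

**Proposition 1.** *Let $R$ be achievable and let $\delta>0$. There exist $A,U,V$, with $A$ a function of $U$ and $U$ a function of $V$, such that*
$$R-\delta\le I(V;Y|S),\tag{5}$$
$$R-\delta\le\kappa(U,V).\tag{6}$$
*If $R$ is achievable causally, these variables can be chosen so that, in addition, $A$ is independent of $S$ and*
$$R-\delta\le I(V;Y|S)-I(V;Z|A,S)+H(S|Z,A).\tag{7}$$

*Proof.* Put $\bar Y_i=(Y_i,S_i)$, $W=(M,S^n)$, and
$$A_i=Z^{i-1},\qquad U_i=(A_i,\bar Y_{i+1}^n),\qquad V_i=(U_i,W).$$
Let $Q$ be uniform over $[1:n]$ and independent of everything else. Set $A=(A_Q,Q)$, $U=(U_Q,Q)$, $V=(V_Q,Q)$, $(X,S,Y,Z)=(X_Q,S_Q,Y_Q,Z_Q)$, and $\bar Y=(Y,S)$. Memorylessness gives $V\to(X,S)\to(Y,Z)$. For a causal encoder, $Z^{i-1}$ is independent of $S_i$, so $A$ is independent of $S$.

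By Fano's inequality, for some $\epsilon_n\to0$,
$$n(R-\epsilon_n)\le I(M;Y^n|S^n)=\sum_{i=1}^nI(M;Y_i|S^n,Y_{i+1}^n)\le nI(V;Y|S),$$
which gives (5). Next,
$$\begin{aligned}
n(R-2\epsilon_n)&\overset{(a)}\le I(M;\bar Y^n)-I(M;Z^n)\\
&\overset{(b)}\le I(W;\bar Y^n)-I(W;Z^n)\\
&\overset{(c)}=H(\bar Y^n)-H(Z^n)-n\big(H(\bar Y|V)-H(Z|V)\big).
\end{aligned}$$
Here $(a)$ uses Fano's inequality and secrecy. Step $(b)$ uses $I(S^n;\bar Y^n|M)=H(S^n|M)\ge I(S^n;Z^n|M)$. Step $(c)$ is obtained by summing over $i$ the identity
$$H(Z^{i-1},\bar Y_i^n|W)-H(Z^i,\bar Y_{i+1}^n|W)=H(\bar Y_i|V_i)-H(Z_i|V_i).$$

The same identity without $W$ gives $H(\bar Y^n)-H(Z^n)=n(H(\bar Y|U)-H(Z|U))$. The chain rule also gives $H(\bar Y^n)-H(Z^n)\le n(H(\bar Y)-H(Z|A))$. Therefore
$$R-2\epsilon_n\le I(V;Y,S|U)-I(V;Z|U),\qquad R-2\epsilon_n\le I(V;Y,S)-I(V;Z|A).$$
Since $S$ is a function of $V$, the first right-hand side equals $\kappa(U,V)$. The second equals
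$$I(V;Y|S)-I(V;Z|A,S)+H(S)-I(S;Z|A),$$
which is the right-hand side of (7) when $A$ is independent of $S$. ∎

We also need the inequality
$$I(V;Y|U,S)-I(V;Z|U,S)\le R_1\qquad\text{for every }p(u,v,x|s).\tag{8}$$
To prove it, choose for each $s$ a value $u(s)$ that maximizes the difference conditioned on $(U,S)=(u,s)$. Under the input pmf $p(v,x|u(s),s)$, the difference $I(V;Y|S)-I(V;Z|S)$ is at least the left-hand side of (8). It is also at most each term in the minimum defining $R_1$.

*The sum bound.* Let $R$ be causally achievable, and take $A,U,V$ from Proposition 1. Substituting $I(V;Y|S)=I(A;Y|S)+I(V;Y|A,S)$ into (5) and (7) gives
$$R-\delta\le I(A;Y|S)+\min\{\kappa(A,V),I(V;Y|A,S)\}\le I(A;Y|S)+\bar R_1.$$
By (6), (8), and $H(S|Z,U)\le H(S|Z,A)$,
$$R-\delta\le H(S|Z,A)+\bar R_1.$$
The smaller of $I(A;Y|S)$ and $H(S|Z,A)$ is at most $R_2$. Hence $C_{\rm S-CSI}\le\bar R_1+R_2$.

*The gain from time sharing.* For $A$ independent of $S$, the pair $(\kappa(A,V),I(V;Y|A,S))$ is an average of finitely many points of the plane, one for each value of $A$. It is dominated coordinatewise by a mixture of two of these points, so a binary $A$ suffices in $\bar R_1$. With $V'=(A,V)$ we then have
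$$I(V';Y|S)\ge I(V;Y|A,S),\quad I(V';Z|S)\le I(V;Z|A,S)+1,\quad H(S|Z)\ge H(S|Z,A).$$
Thus $\bar R_1\le R_1+1$.

*Sharpness.* We use a wiretap channel with a shared key, a model solved by Kang and Liu [10]. Let $S$ consist of $h$ uniform bits that do not affect the channel. Let $X=(T,B)\in[1:q]\times[1:2^w]$, $Z=T$, and $Y=(B,Y')$. Here $Y'$ equals $T$ with probability $\epsilon=h/\log q<1$ and is erased otherwise.

The main channel has capacity $w+h$. This rate is achieved in (2) by uniform inputs with $A=T$ and $V=B$. The choice $A=T$ also shows that $R_2=H(S)=h$.

For any $A$ and $V$, put $\Delta=I(V;T|A,S)$. Then
$$I(V;Y|A,S)\le w+\epsilon\Delta,\qquad\kappa(A,V)\le w+\epsilon\Delta-\Delta+h.$$
Averaging these bounds with weights $1-\epsilon$ and $\epsilon$ gives $\bar R_1\le w+\epsilon h$. Taking $q$ large completes the proof. ∎

## V. Proof of Theorem 2

### The general inequalities

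Fix $p(u,v,x|s)$ and let $r=\min\{\kappa(U,V),I(X;Y|S)\}$.

Toss a fair coin independent of $S$. Use the auxiliary pair $(U,V)$ on heads and $(X,\emptyset)$ on tails, and include the coin in the first auxiliary variable. The two terms in (1) are then at least $\kappa(U,V)/2$ and $I(X;Y|S)/2$. Hence $R_{\rm UB}\le2C_{\rm S-NCSI}$.

To prove (4), we may assume $r>R_1$. By (8), $H(S|Z)\ge r-R_1$. Write $X=F(S)$, where $F$ is a random function independent of $S$. Let $A$ equal $F$ with probability $\theta$, and a fixed extra symbol otherwise. Then
$$I(A;Y|S)\ge\theta r,\qquad H(S|Z,A)\ge(1-\theta)(r-R_1).$$
The choice $\theta=(r-R_1)/(2r-R_1)$ gives $R_2\ge r(r-R_1)/(2r-R_1)$, that is,
$$r^2-(R_1+2R_2)r+R_1R_2\le0.$$
Solving for $r$ proves the first inequality in (4). The second follows from $R_1,R_2\le R_{\rm LB}$.

It remains to construct three families of channels that approach the constants.

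### Common setting of the examples

Fix integers $w,h\ge1$, and put
$$c=w+h,\qquad\rho=\frac{hc}{h+c},\qquad\eta=\frac1{2^h+1}.$$
If $h=\lfloor\varphi w\rfloor$ and $w\to\infty$, then
$$c/w\to\varphi^2,\qquad\rho/w\to\varphi^3/(\varphi+\varphi^2)=1.\tag{9}$$

Let $q$ be a prime with $\log q\ge20c^2$, and let $\epsilon=h/\log q$. An *erased copy* of a symbol in $[1:q]$ equals that symbol with probability $\epsilon$ and is an erasure otherwise. This channel has capacity $h$. All channel noises are independent.

In each example, $\mathrm P\{S=0\}=\eta$ and $Y$ is constant when $S\ne0$. Also, $S$ is determined by $Z$ and the indicator of $\{S=0\}$. With $H_b$ the binary entropy function, it follows that
$$H(S|Z)\le H_b(\eta),\qquad\text{where}\quad\eta h\le H_b(\eta)\le\eta(h+3).\tag{10}$$
The first inequality is an equality when $Z$ is independent of the indicator. A subscript 0, as in $I_0$ and $\mathrm P_0$, denotes conditioning on $S=0$. For $T\in[1:q]$, define
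$$d(T|V)=1-\frac{H(T|V)}{\log q}\in[0,1].$$

The following three lemmas are proved in the Appendix.

**Lemma 1.** *Let $Y''$ be the output of a $(q,m)$ slot channel, for any positive integers $q$ and $m$, and let $V\to(T,B)\to Y''$. Then*
$$I(V;Y'')\le\min\big\{\log m,\ \mathrm E\log\big(1+m\,p(T|V)\big)\big\}.$$

**Lemma 2.** *Let $Y=(Y',Y'')$, where $Y'$ is an erased copy of $T'$ and $Y''$ is the output of the $(q,2^w)$ slot channel with input $(T,B)$. The case $T'=T$ is allowed. If $V\to(T,T',B)\to Y$, then*
$$I(V;Y)\le w+\epsilon I(V;T')\le c,\qquad I(V;Y)\le w\,d(T|V)+h\,d(T'|V)+3.$$

**Lemma 3.** *In the setting above, let $\Omega$ be an event determined by $(Z,U)$ with $\mathrm P(\Omega|S\ne0)\le2^{1-h}$. Then*
$$H(S|Z,U)\le\eta\big(h\,\mathrm P_0(\Omega^c)+4\big).$$

For an auxiliary variable $U$, define the *heavy set* of $T$ given $U=u$ by
$$\Gamma(u)=\{t:p_0(t|u)>2^c/q\},$$
taken to be empty if $p_0(u)=0$. With $\lambda=\mathrm P_0\{T\notin\Gamma(U)\}$, we have
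$$|\Gamma(u)|\le2^{-c}q,\qquad d_0(T|U)=\frac{\mathrm E_0\log(q\,p_0(T|U))}{\log q}\le1-\lambda+\frac c{\log q}.\tag{11}$$

### Case 1: The noncausal capacity against the lower bound

Given $S\ne0$, let $S$ be uniform over $[1:q]$ and let $Z=S$. The input is $(T,B)\in[1:q]\times[1:2^w]$. When $S=0$, let $Z=T$ and let $Y$ be as in Lemma 2 with $T'=T$.

In (1), take uniform inputs, $V=B$, and $U=Z$, which is a function of $(X,S)$. Then $\kappa(U,V)=\eta w+H_b(\eta)\ge\eta c$ and
$$I(U,V;Y|S)=\eta\big(I_0(T;Y)+I_0(B;Y|T)\big)\ge\eta c.$$
Thus $C_{\rm S-NCSI}\ge\eta c$.

To bound $\bar R_1$, put $\Delta=I_0(V;T|A)$. Lemma 2 and (10) give
$$I(V;Y|A,S)\le\eta(w+\epsilon\Delta),\qquad\kappa(A,V)\le\eta(w+\epsilon\Delta-\Delta+h+3).$$
Averaging with weights $1-\epsilon$ and $\epsilon$ yields $\bar R_1\le\eta(w+\epsilon(h+3))\le\eta(w+1)$.

To bound $R_2$, let $A$ be independent of $S$, and define $\Gamma$ and $\lambda$ with $U=A$. Given $S\ne0$, the output $Z$ is uniform and independent of $A$. Lemma 3 therefore applies to $\Omega=\{Z\in\Gamma(A)\}$. Together with Lemma 2 and (11), it gives
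$$H(S|Z,A)\le\eta(\lambda h+4),\qquad I(A;Y|S)\le\eta\big((1-\lambda)c+4\big).$$
Since $\min\{\lambda h,(1-\lambda)c\}\le\rho$, we obtain $R_2\le\eta(\rho+4)$. Consequently
$$\frac{C_{\rm S-NCSI}}{\bar R_{\rm LB}}\ge\frac c{\max\{w,\rho\}+4},$$
which tends to $\varphi^2$ by (9).

### Case 2: The upper bound against the noncausal capacity

Let $S\in\{0,1\}$ and $X=T\in[1:q]$. When $S=0$, let $Z=T$ and let $Y$ be an erased copy of $T$. When $S=1$, let $Z$ be uniform over $[1:q]$ and independent of the input. A uniform input with $U=V=\emptyset$ gives $R_{\rm UB}\ge\eta h$.

Now let $U$ and $V$ be arbitrary. Given $S=1$, the output $Z$ is independent of $U$, so Lemma 3 applies to $\Omega=\{Z\in\Gamma(U)\}$. We have
$$\begin{aligned}
\kappa(U,V)+I(U,V;Y|S)&=\eta(2\epsilon-1)I_0(V;T|U)+\eta\epsilon I_0(U;T)+H(S|Z,U)\\
&\overset{(a)}\le\eta\big(h\,d_0(T|U)+\lambda h+4\big)\\
&\overset{(b)}\le\eta(h+5),
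\end{aligned}$$
where $(a)$ uses $\epsilon\le1/2$ and Lemma 3, and $(b)$ uses (11). By (1), $C_{\rm S-NCSI}\le\eta(h+5)/2$. Hence $R_{\rm UB}/C_{\rm S-NCSI}\to2$ as $h\to\infty$.

### Case 3: The upper bound against the causal capacity

The state is as in Case 1. The input is $X=(T,T',B)\in[1:q]^2\times[1:2^w]$, and arithmetic on $[1:q]$ is modulo $q$. When $S=0$, let $Y$ be as in Lemma 2 and let
$$Z=(Z_1,Z_2,Z_3)=(T,\ G,\ T'+GB),$$
where the channel noise $G$ is uniform over $[1:q]$. When $S\ne0$, let $Z_1=S$, and let $(Z_2,Z_3)$ be uniform and independent of $(X,S)$.

Take a uniform input, $U=Z_1$, and $V=B$. Then $I(V;Z|U,S)=0$, $\kappa(U,V)=\eta w+H_b(\eta)$, and $I(X;Y|S)=\eta c$. Thus $R_{\rm UB}\ge\eta c$. We will show that
$$C_{\rm S-CSI}\le\eta\big(\max\{w,\rho\}+12\big).\tag{12}$$
By (9), this completes the proof of the theorem.

Let $R$ be causally achievable, let $0<\delta<R$, and take $A,U,V$ from Proposition 1. The right-hand side of (7) is positive, so Lemma 2 and (10) give $I_0(V;Z|A)\le c+h+3$. Given $S=0$, the input is determined by $(Z,B)$. Hence
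$$I_0(V;X|A)\le I_0(V;Z|A)+w\le2c+3.\tag{13}$$

Let $\Gamma(a)$ and $\Gamma'(a)$ be the heavy sets of $T$ and $T'$ given $A=a$. Let $J=(J_1,J_2)$ be the indicators of $\{T\in\Gamma(A)\}$ and $\{T'\in\Gamma'(A)\}$, and put $\pi_j=\mathrm P_0\{J=j\}$. Since $J$ is a function of $(A,X)$, conditioning on $J$ preserves the channel and the Markov chain $V\to X\to(Y,Z)$ in state 0.

*The communication term.* Suppose that $j_1=0$. On $\{J=j\}$ we have $q\,p_0(T|A,j)\le2^c/p_0(j|A)$. Therefore
$$\pi_j\big(\log q-H_0(T|A,J=j)\big)\le c+\sum_ap_0(a)\,p_0(j|a)\log\frac1{p_0(j|a)}\le c+1.$$
By (13), we also have
$$\pi_jI_0(V;T|A,J=j)\le I_0(V;X|A,J)\le I_0(V;X|A)\le2c+3.$$
Adding the two bounds gives $\pi_j\,d_0(T|V,J=j)\le(3c+4)/\log q$. The same bound holds for $T'$ when $j_2=0$.

Since $c(3c+4)/\log q\le1/4$, Lemma 2 now gives, for every $j$,
$$\pi_jI_0(V;Y|J=j)\le\pi_j(j_1w+j_2h+3)+\tfrac14.\tag{14}$$
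Summing over $j$ and using $H_0(J)\le2$, we obtain
$$I(V;Y|S)\le\eta(\pi_{10}w+\pi_{01}h+\pi_{11}c+6).\tag{15}$$

*The wiretap term.* Define the list
$$\mathcal L=\{b\in[1:2^w]:Z_3-Z_2b\in\Gamma'(A)\},$$
which is a function of $(Z,A)$. Suppose that $S=0$ and $j_2=1$. On $\{J=j\}$, the list contains $B$. For $b\ne B$, the element $T'+G(B-b)$ is uniform given $(A,X)$. Thus $\mathrm E_0(|\mathcal L|\mid J=j)\le1+2^{w-c}\le2$, and
$$I_0(V;Y|U,J=j)-I_0(V;Z|U,J=j)\le H_0(X|Z,U,J=j)\le H_0(B|Z,A,J=j)\le1.$$

When $j_2=0$, the same difference is at most $I_0(V;Y|J=j)$, and (14) applies. Conditioning on $J$ changes each of the two mutual informations by at most 2. Hence
$$I_0(V;Y|U)-I_0(V;Z|U)\le\pi_{10}w+8.\tag{16}$$

*The state term.* Let $\Omega=\{Z_1\in\Gamma(A)\}\cup\{\mathcal L\ne\emptyset\}$. Given $S\ne0$, the output $Z$ is uniform and independent of $A$, because $A$ is independent of $S$. Thus $\mathrm P(\Omega|S\ne0)\le(1+2^w)2^{-c}\le2^{1-h}$. Also $\mathrm P_0(\Omega^c)\le\pi_{00}$. By Lemma 3,
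$$H(S|Z,U)\le H(S|Z,A)\le\eta(\pi_{00}h+4).$$
Together with (16), this gives
$$\kappa(U,V)\le\eta(\pi_{10}w+\pi_{00}h+12).\tag{17}$$

Average (15) and (17) with weights $h/(h+c)$ and $c/(h+c)$. By (5) and (6),
$$R-\delta\le\eta\big(\pi_{10}w+(1-\pi_{10})\rho+12\big),$$
which proves (12). ∎

## VI. Proof of Theorem 3

Put $\beta=1/(N+2)$ and $C_N=\beta(\log(N^2+N)+\gamma)$. Note that $\gamma\le\log e$. A subscript 0 again denotes conditioning on $S=0$.

### Converse and evaluation of the earlier bounds

Let $p(t)$ be the pmf of $T$ given $S=0$. The output $Z=t$ arises from state 0 with probability $\beta p(t)$ and from state $t$ with probability $\beta$. By concavity of the logarithm,
$$H(S|Z)=\beta\sum_{t=1}^N\Big[p(t)\log\Big(1+\frac1{p(t)}\Big)+\log(1+p(t))\Big]\le\beta\Big[\mathrm E_0\log\Big(1+\frac1{p(T)}\Big)+\gamma\Big].\tag{18}$$
Since $\mathrm E_0(1/p(T))\le N$, this is at most $\beta(\log(N+1)+\gamma)$.

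Only state 0 contributes to $I(V;Y|U,S)-I(V;Z|U,S)$, and by Lemma 1 it contributes at most $\beta\log N$. Hence
$$C_{\rm S-CSI}\le C_{\rm S-NCSI}\le C_{\rm K}\le C_N.$$

To bound $R_{\rm KDW}$, we use the second bound in Lemma 1:
$$I_0(V;Y)-I_0(V;T)\le\mathrm E_0\log\Big(\frac{p(T)}{p_0(T|V)}+Np(T)\Big)\le\mathrm E_0\log\big(1+Np(T)\big).$$
The last step is Jensen's inequality given $T$, because $\mathrm E_0[p(T)/p_0(T|V)\mid T=t]\le\sum_vp_0(v)=1$. Adding (18) and applying Jensen's inequality again,
$$\kappa(\emptyset,V)\le\beta\Big[\mathrm E_0\log\Big(1+N+Np(T)+\frac1{p(T)}\Big)+\gamma\Big]\le\beta\big(\log(3N+1)+\gamma\big).$$
This is less than $C_N$ for $N\ge3$.

For $N\ge3$ we also have $e(N+1)<N^3$, and therefore
$$C_N+\beta\log N<5\beta\log N.\tag{19}$$
Take any maximizer in $R_{\rm KDW}$, and modify it in state $*$ so that $V=X$ is uniform there. This leaves $\kappa(\emptyset,V)$ unchanged and makes $I(V;Y|S)\ge5\beta\log N>R_{\rm KDW}$. Thus the hypothesis of result 1(i) holds.

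### Achievability

We combine the block Markov use of a key from [4] with one-way key agreement as in [11]. Here the source for key agreement is partly generated by the encoder.

At each time the encoder draws a fresh uniform pair $(T_i,B_i)$. Define
$$(L_i,D_i)=\begin{cases}(T_i,\ (0,B_i))&\text{if }S_i=0,\\(S_i,\ S_i)&\text{otherwise.}\end{cases}$$
The triples $(S_i,L_i,D_i)$ are i.i.d., with
$$H(L|S)=\beta\log N,\qquad H(D|L)=H(S|L)+\beta\log N=C_N.$$

*Codebook generation.* Fix $0<R<C_N$. By (19), we can choose $R_0>\beta\log N$ with $R+R_0<5\beta\log N$. Let $k=\lfloor nR\rfloor$.

Since $R_0>H(L|S)$, the Slepian–Wolf theorem [12] gives maps $f$ into $\{0,1\}^{\lfloor nR_0\rfloor}$ such that $L^n$ can be recovered from $(f(L^n),S^n)$ with vanishing probability of error. Since $R<H(D|L)$, privacy amplification [13, Corollary 17.5] gives maps $g$ into $\{0,1\}^k$ such that $k-H(g(D^n)|L^n)\to0$.

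*Encoding.* The code uses $b$ blocks of length $n$ and carries independent $k$-bit messages $M_2,\dots,M_b$. Write $\mathbf S(j),\mathbf L(j),\mathbf D(j)$ for the sequences in block $j$, and let $K_j=g(\mathbf D(j))$.

When $S_i\ne*$, the encoder sends $(T_i,B_i,1,1,1)$. In block $j\ge2$, it represents the pair
$$\big(f(\mathbf L(j-1)),\ M_j\oplus K_{j-1}\big)$$
by $\ell=\lceil n(R+R_0)/(5\log N)\rceil$ input symbols. It sends them at the first $\ell$ times with $S_i=*$, stopping early if the block ends. At all other times with $S_i=*$, it sends a fixed symbol. This encoder is causal.

*Decoding and analysis of the probability of error.* Since $\lim\ell/n<\beta$, with probability tending to 1 every block contains at least $\ell$ times with $S_i=*$. The decoder then receives the pair above and recovers $\mathbf L(j-1)$ with the help of $\mathbf S(j-1)$.

It now knows $T_i$ at every time in block $j-1$ with $S_i=0$, and it reads $B_i$ from that slot of $Y_i$. This gives $\mathbf D(j-1)$, hence $K_{j-1}$ and $M_j$. For fixed $b$, the probability of error tends to zero.

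*Analysis of the information leakage rate.* The eavesdropper's entire observation is a function of $\mathbf L(1),\dots,\mathbf L(b)$ and the ciphertexts $M_j\oplus K_{j-1}$. The pairs $(\mathbf L(j),K_j)$ are independent across blocks and independent of the messages. Therefore
$$I(M_2,\dots,M_b;Z^{bn})\le\sum_{j=2}^bI\big(M_j;M_j\oplus K_{j-1}\,\big|\,\mathbf L(j-1)\big)\le(b-1)\big(k-H(K_1|\mathbf L(1))\big),$$
which tends to zero.

*Rate analysis.* The code achieves the rate $(b-1)R/b$. Letting $b\to\infty$ and $R\to C_N$ shows that $C_{\rm S-CSI}\ge C_N$.

### The worst-case ratios

As $N\to\infty$, the ratio $(\log(N^2+N)+\gamma)/(\log(3N+1)+\gamma)$ tends to 2. All three suprema in the theorem are therefore at least 2.

Conversely, Theorem 1 and (3) give $C_{\rm S-CSI}\le2R_{\rm HS}\le2R_{\rm KDW}$ for every channel. By (8), $\kappa(U,V)\le R_1+H(S|Z)$. Both summands are at most $R_{\rm KDW}$, the second because $H(S|Z)=\kappa(\emptyset,\emptyset)$. Hence $C_{\rm K}\le2R_{\rm KDW}$. ∎

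## VII. Conclusion

We found the largest factors by which the Chia–El Gamal upper bound, and their lower bound with time sharing, can differ from the causal and noncausal secrecy capacities. We also showed that the Han–Sasaki causal bound and the Khisti–Diggavi–Wornell formula each lose a factor of exactly 2 in the worst case.

One constant is not determined here. For the lower bound without time sharing, our results give $C_{\rm S-CSI}\le2R_{\rm LB}+1$ and $2\le\sup C_{\rm S-CSI}/R_{\rm LB}\le\varphi^2$. The factor 2 is therefore asymptotically exact at large rates, but it might be exceeded at small rates. We also do not know whether the bound in Proposition 1 is achievable causally for every channel.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

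[3] A. Khisti, S. N. Diggavi, and G. W. Wornell, "Secret-key agreement with channel state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, vol. 6, 2011; arXiv:1009.3052.

[4] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," arXiv:1001.2327, 2010. Statements and numbering refer to the arXiv version.

[5] V. M. Prabhakaran, K. Eswaran, and K. Ramchandran, "Secrecy via sources and channels," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Wiretap channels with random states non-causally available at the encoder," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1608.00743.

[7] A. Bunin, Z. Goldfeld, H. H. Permuter, S. Shamai, P. Cuff, and P. Piantanida, "Key and message semantic-security over state-dependent channels," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020; arXiv:1708.04283.

[8] T. S. Han and M. Sasaki, "Wiretap channels with causal and non-causal state information: Revisited," *IEEE Trans. Inf. Theory*, vol. 67, 2021; arXiv:2001.03482.

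[9] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[10] W. Kang and N. Liu, "Wiretap channel with shared key," in *Proc. IEEE Information Theory Workshop*, 2010.

[11] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[12] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
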